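# Minimal observation duration in truncated guaranteed estimation for the Cox–Ingersoll–Ross model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential estimation of the drift of an ergodic Cox–Ingersoll–Ross process by a deadline $T$ is studied, with one unknown coefficient ($k=1$) or two ($k=2$). The parameter set is compact and convex with non-empty interior, and the strict Feller condition is assumed when the drift intercept is unknown. We consider all procedures, possibly randomised, with the same deadline and the same first-order maximal risk as the truncated procedures of Ben Alaya, Ngô and Pergamenchtchikov. The smallest asymptotic mean duration at a given point is identified as the value of a constrained Brownian stopping problem. At every point it is strictly smaller than the duration of those procedures. At an interior point where the deadline is $1+\varepsilon$ times their duration, the largest fraction that can be saved is equivalent, as $\varepsilon\to0$, to $\sqrt{8\varepsilon/\pi}$ for $k=1$ and to $4/\ln(1/\varepsilon)$ for $k=2$. The bound is attained simultaneously on any prescribed finite set, but no procedure gains on a set of positive Lebesgue measure. At the end points of a scalar parameter interval, more than 21% can be saved with no asymptotic increase of the duration anywhere.

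**Keywords:** Cox–Ingersoll–Ross process; truncated sequential estimation; guaranteed accuracy; mean duration; lower bounds.

## 1. Introduction

### 1.1. Motivations

We ask how early one can stop observing the Cox–Ingersoll–Ross (CIR) process
$$dX_t=(a-bX_t)\,dt+\sqrt{\sigma X_t}\,dW_t,\qquad X_0=x>0,\tag{1}$$
when its drift must be estimated with guaranteed accuracy by a deadline $T$. Here $a,b>0$, the coefficient $\sigma>0$ is known, and $W$ is a Brownian motion.

The classical guaranteed procedure stops when the observed information reaches a fixed level (Liptser and Shiryaev, 2001). It was developed for (1) by Novikov, Shiryaev and Kordzakhia (2024) and by Ben Alaya, Ngô and Pergamenchtchikov (2025a). Ben Alaya, Ngô and Pergamenchtchikov (2025b), cited below as BNP, constructed truncated versions which stop by time $T$ and are asymptotically minimax. These procedures also save time. For instance, if $b\in[b_{\min},b_{\max}]$ is estimated, their mean duration is equivalent to $Tb/b_{\max}$.

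The optimality theorems of BNP fix the duration and bound the maximal risk from below. They leave open whether, for the same risk and deadline, the duration at a given point can be reduced further. The inequality of Wolfowitz (1947) rules this out for unbiased estimators. For general procedures, results such as those of Stein and Wald (1947) and Woodroofe (1985) involve a maximum over parameter values.

The closest pointwise problems we know come from other settings. In testing, Kiefer and Weiss (1957) and Lai (1973) minimise the expected sample size at one point under error constraints. For a fixed sample size, Bickel (1983) studies the trade-off between the risk at one point and the maximal risk. Improvement on null sets goes back to Hodges and Le Cam; see Vovk (2009) for the history. Hodges' estimator, however, inflates the maximal risk, which guaranteed estimation does not allow. Our goal is to find the sharp pointwise bound for the duration when neither the maximal risk nor the deadline may be relaxed.

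### 1.2. Main contributions

We treat the three estimation problems of BNP, with their loss functions, on compact convex parameter sets with non-empty interior.

Theorem 3.3 gives the smallest asymptotic ratio between the mean duration of a competing procedure and that of BNP. Randomised procedures attain it on any prescribed finite set. At an interior point, the ratio is a universal function $\kappa_k(D)$, where $D$ is the deadline divided by the asymptotic BNP duration. We show that
$$1-\kappa_1(1+\varepsilon)\sim\sqrt{8\varepsilon/\pi},\qquad 1-\kappa_2(1+\varepsilon)\sim\frac4{\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$
Thus a small reserve of time before the deadline permits a much larger saving. We also prove that $\kappa_1>0.47$, that $\kappa_2\ge1/e$, and that $\kappa_1(D)<0.801$ for $D\ge2.1$.

Theorem 3.6 describes the cost of these gains. They are confined to null sets, and a gain at an interior point forces a longer duration at other points, which may depend on $T$. At boundary points there is no such cost. In particular, at $b_{\max}$, where the BNP procedure saves nothing to first order, more than 21% of the time can be saved.

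### 1.3. Organisation of the paper

Section 2 introduces the estimation problems and gives non-asymptotic bounds in the scalar case. Section 3 contains the main results. Section 4 proves the inequalities for the limiting Gaussian model, and Section 5 concludes. The Appendix justifies the passage between the CIR and Gaussian models in both directions.

## 2. Guaranteed estimation

### 2.1. The estimation problems

The unknown parameter $\theta\in\mathbb R^k$ is one of the following, and the remaining coefficient, if any, is known.

- $\theta=b>0$. We set $h(y)=-\sqrt{y/\sigma}$ and $I(\theta)=a/(\sigma b)$.
- $\theta=a>\sigma/2$. We set $h(y)=1/\sqrt{\sigma y}$ and $I(\theta)=2b/(\sigma(2a-\sigma))$.
- $\theta=(a,b)^\top$ with $a>\sigma/2$, $b>0$. We set
$$h(y)=\frac{(1,-y)^\top}{\sqrt{\sigma y}},\qquad I(\theta)=\frac1\sigma\begin{pmatrix}2b/(2a-\sigma)&-1\\-1&a/b\end{pmatrix}.$$

These values of $\theta$ are called admissible. The observed information and the score are
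$$J_t=\int_0^t hh^\top(X_s)\,ds,\qquad M_t(\theta)=\int_0^t\frac{h(X_s)}{\sqrt{\sigma X_s}}\,\big(dX_s-(a-bX_s)\,ds\big).$$
In the first problem the last integrand is the constant $-1/\sigma$, so zeros of $X$ cause no difficulty. Under $\mathbf P_\theta$, the process $M(\theta)$ is a continuous martingale with bracket $J$, and $J_t/t\to I(\theta)$. By Girsanov's theorem,
$$\frac{d\mathbf P_{\theta+v}}{d\mathbf P_\theta}\Big|_{\mathcal F_t}=e^{v^\top M_t(\theta)-v^\top J_tv/2},\qquad M_t(\vartheta)=M_t(\theta)+J_t(\theta-\vartheta).\tag{2}$$

A sequential procedure is a stopping time $\tau$ together with an $\mathcal F_\tau$-measurable estimator $\hat\theta$. Independent randomisation is allowed. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2. Non-asymptotic bounds in the scalar case

For $k=1$, the classical procedure stops when $J_\tau=H$ and has mean square error $1/H$. At a chosen point, the same guarantee can be obtained with less information, but only by a bounded factor.

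**Theorem 2.1.** *Let $k=1$, let $H>0$, and let $\theta_0$ be admissible.*

1. *If the points $\theta_0\pm\sqrt{3/H}$ are admissible and a procedure has mean square error at most $1/H$ at both, then $\mathbf E_{\theta_0}J_\tau>0.39H$.*
2. *There is a non-randomised procedure with mean square error at most $1/H$ at every admissible $\theta$, such that $J_\tau\le2.1H$ and $\mathbf E_{\theta_0}J_\tau<0.801H$.*

*Proof.* (1) We may assume $\mathbf E_{\theta_0}J_\tau<\infty$. Put $c^2=3/H$, $M=M_\tau(\theta_0)$ and $y^2=c^2\mathbf E_{\theta_0}J_\tau=c^2\mathbf E_{\theta_0}M^2$. For every real $d$,
$$\tfrac12(d-c)^2e^{cM}+\tfrac12(d+c)^2e^{-cM}\ge c^2/\cosh(cM).$$
We average the two risks and use (2), Jensen's inequality and the concavity of $z\mapsto\ln\cosh\sqrt z$. This gives
$$\frac1H\ge c^2\,\mathbf E_{\theta_0}\frac{e^{-c^2J_\tau/2}}{\cosh(cM)}\ge\frac{c^2e^{-y^2/2}}{\cosh y}.$$
Hence $e^{y^2/2}\cosh y\ge3$. At $y^2=1.17$ the left side is less than $2.96$, so $y^2>1.17$.

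(2) Let $\rho(s)=\inf\{t:J_t\ge sH\}$ and $Z_s=H^{-1/2}M_{\rho(s)}(\theta_0)$. Under $\mathbf P_\theta$, this is a Brownian motion with drift $u=\sqrt H(\theta-\theta_0)$. Set $\varsigma=0.7$ if $|Z_{0.7}|\le1.8\sqrt{0.7}$, and $\varsigma=2.1$ otherwise. Take $\tau=\rho(\varsigma)$ and $\hat\theta=\theta_0+H^{-1/2}Z_\varsigma/\varsigma$. Then
$$\mathbf E_{\theta_0}\varsigma=0.7+2.8\,\Phi(-1.8)<0.801.$$
Conditioning on $Z_{0.7}$, and writing $v=\sqrt{0.7}\,|u|$, we get
$$0.7H\,\mathbf E_\theta(\hat\theta-\theta)^2=\tfrac13+g(v),\qquad g(v)=\int_{v-1.8}^{v+1.8}f(z)\,dz,\qquad f(z)=\tfrac29(4z^2-1)\varphi(z).$$
Let $F(y)=\int_y^\infty f=\frac89y\varphi(y)+\frac23\Phi(-y)$.

The function $f$ increases on $[0,1.5]$ and decreases afterwards, and $f(1.1)>0.18>f(2.1)$. So $g'(v)=f(1.8+v)-f(1.8-v)\le0$ on $[0,0.7]$. On this interval $g\le g(0)=\frac23-2F(1.8)<0.3662$.

The only local maximum of $F$ is at $1/2$. Hence, for $v\ge0.7$,
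$$g(v)\le F(v-1.8)\le\max\{F(-1.1),F(0.5)\}<0.364.$$
Thus $\frac13+g<0.7$ everywhere. ∎

## 3. Minimal duration of truncated procedures

### 3.1. The pointwise bound

From now on, $\Theta$ is a compact convex set of admissible values with non-empty interior. Put
$$D(\theta)=\frac{\operatorname{tr}I(\theta)}{\min_\Theta\operatorname{tr}I},\qquad n_T(\theta)=\frac T{D(\theta)},\qquad A_T(\theta)=\big(n_T(\theta)I(\theta)\big)^{1/2}.$$
Let $\mathcal A$ be the class of families $(\tau_T,\hat\theta_T)_{T\ge1}$ such that
$$\tau_T\le T\qquad\text{and}\qquad\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\mathbf E_\theta|A_T(\theta)(\hat\theta_T-\theta)|^2\le k.\tag{3}$$
For $k=1$, the factor $A_T$ does not depend on $\theta$, so (3) bounds the ordinary maximal mean square error. For $k=2$, the loss is weighted by $I/\operatorname{tr}I$, as in BNP. We measure the duration by
$$r_T(\theta)=\mathbf E_\theta\tau_T/n_T(\theta).$$

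The BNP procedures belong to $\mathcal A$ (their Corollary 2.2, Remark 2 and proof of Theorem 3.7). They satisfy $r_T\to1$ uniformly on $\Theta$ (their Propositions 2.5, 2.8 and 3.5). These facts explain the normalisation and are not used in our proofs.

A *rule with horizon $D$* consists of a $k$-dimensional Brownian motion $(Z_s)_{s\le D}$ on a filtered space with probability $Q_0$, a stopping time $\varsigma\le D$, and an $\mathcal F_\varsigma$-measurable vector $d$. Let $E_u$ be the expectation under $dQ_u=e^{u\cdot Z_D-D|u|^2/2}dQ_0$, and set
$$R(u)=E_u|d-u|^2,\qquad m(u)=E_u\varsigma.$$
For $D\ge1$ and a cone $\mathcal C\subset\mathbb R^k$, define
$$\kappa(D,\mathcal C)=\inf\{m(0):\ \varsigma\le D,\ R\le k\text{ on }\mathcal C\},\qquad\kappa_k(D)=\kappa(D,\mathbb R^k).$$
These quantities are non-increasing in $D$. The *standard rule* $\varsigma=1$, $d=Z_1$ shows that they are at most 1. Finally, put
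$$\mathcal C(\theta)=\{cI^{1/2}(\theta)(\vartheta-\theta):c\ge0,\ \vartheta\in\Theta\},\qquad\kappa^*(\theta)=\kappa(D(\theta),\mathcal C(\theta)).$$
At interior points, $\kappa^*(\theta)=\kappa_k(D(\theta))$. The next two propositions are proved in the Appendix.

**Proposition 3.1.** *Take a family in $\mathcal A$ and a point $\theta_0\in\Theta$. Every sequence $T\to\infty$ has a subsequence along which the following holds for some rule with horizon $D(\theta_0)$. Whenever $u_T\to u$ and $\theta_T=\theta_0+A_T^{-1}(\theta_0)u_T\in\Theta$, we have $R(u)\le k$ and $r_T(\theta_T)\to m(u)$.*

**Proposition 3.2.** *Let $S\subset\Theta$ be finite. For each $\theta\in S$ and each $T$, take a rule with horizon $D(\theta)$, with $R\le k$ on $\mathcal C(\theta)$, and with mean duration $m_{\theta,T}$. Then some family in $\mathcal A$ satisfies*
$$r_T(\theta)=m_{\theta,T}(0)+o(1)\quad(\theta\in S),\qquad r_T(\theta)\to1\quad(\theta\in\Theta\setminus S).$$
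*If all the given rules stop by time 1, then also $\limsup_T\sup_\Theta r_T\le1$.*

**Theorem 3.3.** *Every family in $\mathcal A$ satisfies*
$$\liminf_{T\to\infty}r_T(\theta)\ge\kappa^*(\theta)\qquad\text{for all }\theta\in\Theta.$$
*For every finite $S\subset\Theta$, there is a family in $\mathcal A$ with $r_T\to\kappa^*$ on $S$ and $r_T\to1$ at every other point of $\Theta$.*

*Proof.* Apply Proposition 3.1 to a sequence realising the lower limit. If $u\in\mathcal C(\theta)$, convexity gives $\theta+A_T^{-1}(\theta)u\in\Theta$ for large $T$. Hence $R\le k$ on $\mathcal C(\theta)$, and the lower limit equals $m(0)\ge\kappa^*(\theta)$. For the second assertion, use Proposition 3.2 with $m_{\theta,T}(0)\to\kappa^*(\theta)$. ∎

### 3.2. The size of the saving

**Theorem 3.4.**

1. *For $k=1,2$, we have $\kappa_k(1)=1$ and $\kappa_k(D)<1$ for $D>1$. As $\varepsilon\downarrow0$,*
$$1-\kappa_1(1+\varepsilon)\sim\sqrt{8\varepsilon/\pi},\qquad1-\kappa_2(1+\varepsilon)\sim4/\ln(1/\varepsilon).\tag{4}$$
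2. *For all $D\ge1$, we have $\kappa_1(D)\ge e^{-3/16}/\sqrt3>0.47$ and $\kappa_2(D)\ge1/e$.*
3. *For $D\ge2.1$, we have $\kappa_1(D)<0.801$.*

The proof is given in Section 4.3.

**Corollary 3.5.** *In each of the three problems, $\kappa^*(\theta)<1$ for every $\theta\in\Theta$.*

*Proof.* The function $c\mapsto\operatorname{tr}I(c\theta)$ is strictly decreasing. So $D(\theta)>1$ at interior points, and Theorem 3.4 applies. At a boundary point, $\mathcal C(\theta)$ lies in a half-space, and Lemma 4.3 below applies. ∎

### 3.3. Optimality properties of the duration $n_T$

**Theorem 3.6.**

1. *Every family in $\mathcal A$ has $\limsup_Tr_T(\theta)\ge1$ for Lebesgue-almost every $\theta\in\Theta$.*
2. *If a family in $\mathcal A$ satisfies*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}r_T(\theta)\le1,\tag{5}$$
*then $r_T\to1$ at every interior point.*
3. *For every finite set $S$ of boundary points, some family in $\mathcal A$ satisfies (5) and has $\lim_Tr_T<1$ on $S$. For $k=1$, one can have $\lim_Tr_T<0.79$ at both end points.*

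*Proof.* (1) By (2), each $r_T$ is continuous. If the assertion fails, then for some $\delta>0$ and $T_0$ the closed set
$$E=\{\theta:r_T(\theta)\le1-\delta\text{ for all }T\ge T_0\}$$
has positive measure. Let $\theta_0$ be a density point of $E$ in the interior of $\Theta$. Every $u\in\mathbb R^k$ is a limit of points $u_T$ with $\theta_0+A_T^{-1}(\theta_0)u_T\in E$. Proposition 3.1 then gives a rule with $R\le k$ and $m\le1-\delta$ everywhere. This contradicts Lemma 4.1.

(2) At an interior point, every limit rule from Proposition 3.1 has $R\le k$ and $m\le1$ everywhere. By Lemma 4.1, $m(0)=1$.

(3) Apply Proposition 3.2 to the rules of Lemma 4.3, which stop by time 1. ∎

**Remark 1.** For $\theta=b$ we have $D(b)=b_{\max}/b$. As $b\uparrow b_{\max}$, the largest fraction that can be saved vanishes like $\sqrt{8(b_{\max}-b)/(\pi b_{\max})}$. At $b_{\max}$ itself it jumps above $0.21$.

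## 4. Inequalities for the Gaussian model

### 4.1. A lower bound for the duration

The following test functions are of the kind used in the admissibility theory of Brown (1971). For $\mu>0$, let $\psi_\mu=1$ on the unit ball. Outside the ball, put
$$\psi_\mu(u)=e^{-\mu(|u|-1)}\quad(k=1),\qquad\psi_\mu(u)=K_0(\mu|u|)/K_0(\mu)\quad(k=2),$$
where $K_0$ is the modified Bessel function. There $\Delta\psi_\mu=\mu^2\psi_\mu$. Moreover, $0<\psi_\mu\le1$, and $\psi_\mu\to1$ pointwise as $\mu\to0$.

Let $-\nu$ be the outer radial derivative of $\psi_\mu$ at $|u|=1$. Then $\nu=\mu$ for $k=1$, and $\nu=\mu K_1(\mu)/K_0(\mu)\sim1/\ln(1/\mu)$ for $k=2$. Put $\omega=2$ for $k=1$ and $\omega=2\pi$ for $k=2$. Green's formula gives
$$\int\big(|\nabla\psi_\mu|^2+\mu^2\psi_\mu^2\big)=\omega\nu+\omega\mu^2/k\sim\omega\nu\qquad(\mu\to0).\tag{6}$$

The next lemma is a sequential form of the van Trees inequality (see Gill and Levit, 1995). We write $L_u=e^{u\cdot Z_\varsigma-|u|^2\varsigma/2}$.

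**Lemma 4.1.** *If $R\le k$ on $\mathbb R^k$, then for every $\psi\in H^1(\mathbb R^k)$,*
$$\int(1-m)\psi^2\le\frac4k\int|\nabla\psi|^2.\tag{7}$$
*If in addition $k\le2$ and $m\le1$ everywhere, then $m\equiv1$.*

*Proof.* Since $m$ is bounded, it suffices to take $\psi\in C_c^\infty$ with $\int\psi^2=1$. Integration by parts gives
$$k=E_0\int(d-u)\cdot\nabla_u(L_u\psi^2)\,du=\int E_u\Big[\psi\,(d-u)\cdot\big((Z_\varsigma-u\varsigma)\psi+2\nabla\psi\big)\Big]du.$$
The Cauchy–Schwarz inequality and Wald's identities yield $k^2\le k\int(km\psi^2+4|\nabla\psi|^2)$, which is (7). For the last assertion, take $\psi=\psi_\mu$ and let $\mu\to0$. Then use (6), Fatou's lemma and the continuity of $m$. ∎

### 4.2. Rules with two looks

Let $0<t<D$ and $\gamma=1/t-1/D$. Given Lipschitz functions $q:\mathbb R^k\to[0,1]$ and $B:\mathbb R^k\to\mathbb R^k$, define
$$\beta=\frac{B-(t^{-2}-D^{-2})\nabla q}{2(1/D+\gamma q)},\qquad V=k\gamma q+\operatorname{div}B+|\beta|^2.$$
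Put $Y=Z_t/t$. Stop at $t$ with probability $q(Y)$, and otherwise at $D$. Use the estimator $d=Z_\varsigma/\varsigma+\beta(Y)$.

**Lemma 4.2.** *This rule has $R(u)=k/D+E_uV(Y)$ and $m(u)=D-(D-t)E_uq(Y)$.*

*Proof.* The formula for $m$ is immediate. Put $e=Y-u$, $\lambda=t/D$ and $v=k(D-t)/D^2$. Given $Y$, the vector $Z_D/D-u$ has mean $\lambda e$ and total variance $v$. Hence
$$E_u(|d-u|^2\mid Y)=(\lambda^2|e|^2+v)+q\big((1-\lambda^2)|e|^2-v\big)+2t(1/D+\gamma q)\,\beta\cdot e+|\beta|^2.$$
The first term has mean $k/D$. By the identity $tE_u[f(Y)\cdot e]=E_u\operatorname{div}f(Y)$ of Stein (1981), the second has mean
$$k\gamma E_uq+t(t^{-2}-D^{-2})E_u[\nabla q\cdot e].$$
Adding the mean of the third term gives $k\gamma E_uq+tE_u[B\cdot e]=E_u[k\gamma q+\operatorname{div}B]$. ∎

**Lemma 4.3.** *For $k=1,2$ and every closed half-space whose boundary contains the origin, there is a rule with $\varsigma\le1$, with $R\le k$ on the half-space, and with $m(0)<1$. For $k=1$, one can have $m(0)<0.79$.*

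*Proof.* By symmetry, take the half-space $\{u_1\ge0\}$. Let $y$ denote the first coordinate and $e_1$ the first basis vector. Apply Lemma 4.2 with $D=1$ and
$$q=\min\{1,(1-y)^+\},\qquad B=\frac2t\Big(\frac25\,q+(-y)^+\Big)e_1.$$
Then $V=0$ for $y>1$, and
$$V=\begin{cases}k\gamma-\dfrac2t+\Big(\dfrac25-y\Big)^2,&y<0,\\[3mm]k\gamma q-\dfrac4{5t}+\Big(\dfrac{4q/(5t)+t^{-2}-1}{2(1+\gamma q)}\Big)^2,&0<y<1.\end{cases}$$
Also,
$$E_0[V(Y);Y_1<0]=\frac12\Big(k\gamma-\frac1t+\frac4{25}\Big)+\frac4{5\sqrt{2\pi t}}.\tag{8}$$

For $k=1$, take $t=2/3$. On $(0,1)$, the function $V$ increases with $q$, so $V\le-0.7+(49/60)^2<0$. The expression (8) is less than $-0.42+0.391<0$.

For $k=2$, take $t$ close to 1. As $t\to1$, the function $V$ tends uniformly on $(0,1)$ to $-\frac45+\frac4{25}q^2<0$, and (8) tends to $-0.42+0.8/\sqrt{2\pi}<0$.

In both cases $E_0V(Y)<0$, and there is a $y_0$ such that $V\ge0$ for $y<y_0$ and $V\le0$ for $y>y_0$. Therefore, for $u_1\ge0$,
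$$E_uV(Y)=e^{-tu_1^2/2}E_0\big[V(Y)e^{tu_1Y_1}\big]\le e^{-tu_1^2/2+tu_1y_0}E_0V(Y)<0.$$
This gives $R(u)\le k$, and clearly $m(0)<1$. For $k=1$, concavity of $\Phi$ on $[0,\infty)$ gives
$$E_0q(Y)=\int_0^1\Phi\big(y\sqrt{2/3}\big)dy\ge\tfrac14+\tfrac12\Phi\big(\sqrt{2/3}\big)>0.64.$$
Hence $m(0)<1-0.64/3<0.79$. ∎

### 4.3. Proof of Theorem 3.4

**Part 1.** Put $D=1+\varepsilon$, $\mu^2=k\varepsilon/4$ and
$$G_\varepsilon=\frac{4\omega\nu}{k(2\pi)^{k/2}}.$$
The quantity $G_\varepsilon$ is equivalent to the corresponding right side of (4), and $\varepsilon=o(G_\varepsilon)$. So (4) will follow from $D-\kappa_k(D)\sim G_\varepsilon$.

First take any rule with horizon $D$ and $R\le k$ everywhere. Since $(L_u+L_{-u})/2\ge e^{-D|u|^2/2}$ and $D-\varsigma\ge0$, inequality (7) gives
$$(D-m(0))\int e^{-D|u|^2/2}\psi_\mu^2\,du\le\int(D-m)\psi_\mu^2\le\frac4k\int\big(|\nabla\psi_\mu|^2+\mu^2\psi_\mu^2\big).$$
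The integral on the left tends to $(2\pi)^{k/2}$. By (6), $D-\kappa_k(D)\le(1+o(1))G_\varepsilon$.

For the converse, fix $0<\eta<1$ and a smooth radial function $q:\mathbb R^k\to[0,1]$, supported in $\{|y|\le\eta\}$, with $\bar q=\int q>0$. Let $w$ be the smooth radial vector field on the unit ball with
$$\operatorname{div}w=(1-\eta)\,\omega q/\bar q+\eta k.$$
Its flux through the unit sphere is $\omega$, so $w(y)=y$ on that sphere. With $c=4/D^2$, set
$$B=-c\nu w\quad\text{for }|y|\le1,\qquad B=c\,\nabla\psi_\mu/\psi_\mu\quad\text{for }|y|>1.$$
The two expressions agree on the sphere, and $B$ is Lipschitz. Choose $t$ so that $k\gamma=(1-\eta)c\nu\omega/\bar q$. Then $\gamma=O(\nu)$ and $t\to1$.

Outside the ball, $\beta=DB/2$, and therefore
$$V=c\,\Delta\psi_\mu/\psi_\mu=k\varepsilon/D^2\le k-k/D.$$
Inside the ball, $V=-c\nu\eta k+O(\nu^2)$, which is negative for small $\varepsilon$. By Lemma 4.2, $R\le k$ everywhere. Moreover,
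$$D-m(0)=tD\gamma\,E_0q(Y)\ge(1+o(1))(1-\eta)e^{-\eta^2/2}G_\varepsilon.$$
Letting $\eta\to0$ proves (4). The other claims of part 1 follow from (4) by monotonicity in $D$.

**Part 2.** Let $k=2$. Jensen's inequality gives
$$\ln2\ge\ln E_0\big[|d-u|^2L_u\big]\ge E_0\ln|d-u|^2-|u|^2m(0)/2.$$
The average of $\ln|d-u|^2$ over the circle $|u|^2=2e$ equals $\ln\max\{|d|^2,2e\}\ge1+\ln2$. Hence $m(0)\ge1/e$.

Let $k=1$. Put $\lambda=\sqrt3\,e^{3/16}$, $p_0=1/(3\lambda)$ and $p_t=p_0+t$. For the prior $N(0,1/p_0)$, the posterior variance is $1/p_t$. The mixture likelihood $\bar L$ satisfies $d\bar L_t=\bar L_t(Z_t/p_t)\,dZ_t$. The Bayes risk is at most 1, so $E_0[\bar L_\varsigma/p_\varsigma]\le1$. Jensen's inequality and Itô's formula give
$$\ln(3\lambda)\le E_0\int_0^\varsigma\Big(\frac1{p_t}+\frac{Z_t^2}{2p_t^2}\Big)dt\le\lambda m(0)+\int_{1/3}^\infty E\Big(\frac1s+v(s)\xi^2-1\Big)^+ds.$$
Here $s=\lambda p_t$, $v(s)=(s-1/3)/(2s^2)$, and $\xi$ is standard normal.

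The integral over $[1/3,1]$ equals $\frac32\ln3-1$. For $s\ge1$, put $\ell(s)=(1-1/s)/v(s)$ and $z=3s-1\ge2$. Then
$$\ell'(s)=2+\frac4{z^2}\ge\frac{12z}{(z+1)^2}=8v(s).$$
Indeed, this inequality is equivalent to $z^2(z-2)^2+z(4-z)+2\ge0$, which is clear both for $2\le z\le4$ and for $z\ge3$. Thus the integral over $[1,\infty)$ is at most
$$\frac18\int_0^\infty E(\xi^2-\ell)^+d\ell=\frac3{16}.$$
Consequently, $\lambda m(0)\ge\ln(3\lambda)-\frac32\ln3+1-\frac3{16}=1$.

**Part 3.** Use the rule $(\varsigma,Z_\varsigma/\varsigma)$ from the proof of Theorem 2.1. ∎

## 5. Conclusion

For the parameter sets and losses of Section 3, the results can be summarised as follows.

- With the deadline and the first-order accuracy of BNP, the minimal mean duration at $\theta$ is $(\kappa^*(\theta)+o(1))\,n_T(\theta)$, and $\kappa^*(\theta)<1$ at every point.
- At interior points, the largest saving depends only on $k$ and $D(\theta)$, and it obeys the sharp laws (4). For fixed $D>1$, we have a variational description of $\kappa_k(D)$ and explicit bounds, but no closed formula.
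- The BNP duration cannot be improved on a set of positive measure. If the duration may not increase anywhere, in the sense of (5), it can be improved exactly at the boundary points.

## A. Appendix

### A.1. Moment bounds

**Lemma A.1.** *Uniformly in $\theta\in\Theta$ and $t\ge1$,*
$$\mathbf E_\theta|M_t(\theta)|^4+\mathbf E_\theta|J_t-tI(\theta)|^4\le Ct^2.$$

*Proof.* It is known that $\sup_{t\ge0}\sup_\Theta\mathbf E_\theta X_t^p<\infty$ for $p=4$, and also for $p=-1$ when $a>\sigma/2$. See Ben Alaya and Kebaier (2013, Proposition 3), and Lemma A.3 of BNP with the remark following it. Equation (1) and Itô's formula give
$$b\int_0^t\Big(X_s-\frac ab\Big)ds=x-X_t+\sqrt\sigma\int_0^tX_s^{1/2}dW_s,$$
$$\Big(a-\frac\sigma2\Big)\int_0^t\Big(\frac1{X_s}-\frac{2b}{2a-\sigma}\Big)ds=\ln\frac{X_t}x-\sqrt\sigma\int_0^tX_s^{-1/2}dW_s.$$
The second identity is used only when $a$ is unknown. The boundary terms have bounded fourth moments, since $\ln^4y\le C(y+1/y)$.

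The Itô isometry now gives $\mathbf E_\theta|J_t|^2\le Ct^2$. By the Burkholder–Davis–Gundy inequality, the stochastic integrals have fourth moments $O(t^2)$. A second use of the identities completes the proof. ∎

### A.2. Proof of Proposition 3.1

Reductions of this type are due to Le Cam (1979); see also Adusumilli (2023). We give a direct argument.

Write $n$, $A$, $D$ for the values of $n_T$, $A_T$, $D$ at $\theta_0$. Put
$$Z^T_s=A^{-1}M_{ns}(\theta_0),\qquad\varsigma_T=\tau_T/n\le D,\qquad d_T=A(\hat\theta_T-\theta_0).$$
Under $\mathbf P_{\theta_0}$, Lemma A.1 and the martingale central limit theorem show that $Z^T$ converges in law to a Brownian motion. By (3), $d_T$ is bounded in $L^2$. So, along a subsequence, $(Z^T,\varsigma_T,d_T)$ converges in law to some $(Z,\varsigma,d)$.

Let $\mathcal G_s$ be generated by $(Z_v)_{v\le s}$, $\varsigma\wedge s$ and $(s-\varsigma)^+d$. These are continuous functions of the triple, and their versions before the limit are $\mathcal F_{ns}$-measurable. Since $Z^T$ is bounded in $L^2$, its martingale property passes to the limit.

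Use the filtration $\mathcal G_{s+}$ for $s<D$, and $\sigma(Z,\varsigma,d)$ at time $D$. By Lévy's theorem, $Z$ is a Brownian motion in this filtration. Also, $\varsigma$ is a stopping time and $d$ is measurable at $\varsigma$. We thus have a rule.

By (2), the likelihood ratios $d\mathbf P_{\theta_T}/d\mathbf P_{\theta_0}$ on $\mathcal F_T$ converge, jointly with the triple, to $e^{u\cdot Z_D-D|u|^2/2}$. This limit has mean 1, so the ratios are uniformly integrable. Hence $\mathbf E_{\theta_T}\varsigma_T\to m(u)$, and Fatou's lemma gives
$$R(u)\le\liminf\mathbf E_{\theta_T}|d_T-u_T|^2.$$
Finally, $n_T(\theta_T)/n\to1$, and $AA_T^{-1}(\theta_T)$ tends to the identity. Together with (3), this proves both claims. ∎

### A.3. Proof of Proposition 3.2

**Step 1: a pilot estimator.** The map $\theta\mapsto I(\theta)$ is bi-Lipschitz on $\Theta$, because it is smooth and $\theta$ is a smooth function of the diagonal of $I(\theta)$. Put $t_0=T^{3/4}$. Let $\theta'$ minimise $|J_{t_0}/t_0-I(\cdot)|$ over a finite $1/T$-net of $\Theta$. By Lemma A.1, $\mathbf E_\theta|\theta'-\theta|^4\le CT^{-3/2}$.

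If a point of $S$ lies within $T^{-1/3}$ of $\theta'$, let $\bar\theta$ be that point, which is unique for large $T$. Otherwise, let $\bar\theta=\theta'$. Then
$$\sup_\Theta\mathbf E_\theta|\bar\theta-\theta|^4\le CT^{-4/3},\tag{9}$$
$$\mathbf P_\theta(\bar\theta=\theta)\to1\quad(\theta\in S),\qquad\mathbf P_\theta(\bar\theta\in S)\to0\quad(\theta\notin S).\tag{10}$$
Select the rule given at $\bar\theta$ if $\bar\theta\in S$, and the standard rule otherwise. All limits in Steps 2 and 3 are uniform in $\theta\in\Theta$ and in the given rules.

**Step 2: almost Gaussian increments.** Fix $N\ge2$. Put $\delta=(T-t_0)/N$, $t_j=t_0+j\delta$ and $\Gamma=(\delta I(\bar\theta))^{1/2}$. By (2), the statistics
$$U_j=\Gamma^{-1}\big(M_{t_j}(\bar\theta)-M_{t_{j-1}}(\bar\theta)\big),\qquad1\le j\le N,$$
equal $\Gamma(\theta-\bar\theta)+\xi_j$, where
$$\xi_j=\Gamma^{-1}\big(M_{t_j}(\theta)-M_{t_{j-1}}(\theta)\big)+\Gamma^{-1}\big(J_{t_j}-J_{t_{j-1}}-\delta I(\bar\theta)\big)(\theta-\bar\theta).$$
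Call the first term $\xi_j^0$. By Lemma A.1 and (9), it is bounded in $L^4$, while the second term is $O(T^{-1/6})$ in $L^2$. In particular, $|\xi|^2$ is asymptotically uniformly integrable.

For $v\in\mathbb R^{kN}$, the variable $v\cdot\xi^0$ is the terminal value of a continuous martingale started at $t_0$, whose bracket tends to $|v|^2$ in $L^1$. By a time change, it differs by $o(1)$ in $L^2$ from an $N(0,|v|^2)$ variable independent of $\mathcal F_{t_0}$. Therefore
$$\mathbf E_\theta\big|\mathbf E_\theta(e^{iv\cdot\xi}\mid\bar\theta)-e^{-|v|^2/2}\big|\to0.$$

Let $\zeta$ be an independent standard normal vector in $\mathbb R^{kN}$. Put $\alpha=\sqrt{1-1/N}$ and $\tilde\xi=\alpha\xi+\zeta/\sqrt N$. By Fourier inversion and dominated convergence, the conditional density of $\tilde\xi$ given $\bar\theta$ converges to the standard normal density in expected supremum norm. It therefore also converges in expected total variation.

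With $\varrho=D(\bar\theta)/N$, form the observable vectors
$$z_j=\sqrt\varrho\,\big(\alpha U_j+\zeta_j/\sqrt N\big)=\varrho u+\sqrt\varrho\,\tilde\xi_j,$$
where
$$u=A(\theta-\bar\theta),\qquad A=\alpha\sqrt{1-t_0/T}\;A_T(\bar\theta).$$
Given $\bar\theta$, their law is thus close in total variation to the $Q_u$-law of the increments of $Z$ on the grid $j\varrho$. Since $u\in\mathcal C(\bar\theta)$, the selected rule has $R(u)\le k$.

**Step 3: running the rule.** In the Gaussian model, let $\iota=\max\{1,\lceil\varsigma/\varrho\rceil\}$. For a Borel set $E$, the event $\{\iota=j,\ d\in E\}$ is measurable at time $j\varrho$. Its conditional probability given the $N$ increments therefore depends only on the first $j$ of them. This probability is the same under every $Q_u$, since $dQ_u/dQ_0$ is a function of the increments. Hence $(\iota,d)$ can be generated sequentially from the increments by randomisation.

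Apply this mechanism to $z_1,\dots,z_N$. Let $d'$ be the projection of $d$ onto the ball of radius $\Lambda$ centred at $z_1/\varrho$, and set
$$\tau_T=t_\iota\le T,\qquad\hat\theta_T=\bar\theta+A^{-1}d'.$$
Put $e=z_1/\varrho-u$, so that $|e|\le\sqrt N|\tilde\xi_1|$. We always have $|d'-u|\le\Lambda+|e|$, and we have $|d'-u|\le|d-u|$ when $|e|\le\Lambda$. For exactly Gaussian increments, a choice of $\Lambda$ depending only on $N$ therefore gives
$$E_u|d'-u|^2\le k+4E_u\big[|e|^2;|e|>\Lambda\big]\le k+1/N.$$

The total variation convergence and uniform integrability of Step 2 transfer this bound to the CIR model, up to $o(1)$. Moreover, $A(\hat\theta_T-\theta)=d'-u$, and the operator norm of $A_T(\theta)A^{-1}$ is bounded and tends to $1/\alpha$ in probability. Consequently,
$$\mathbf E_\theta|A_T(\theta)(\hat\theta_T-\theta)|^2\le\frac{k+1/N}{1-1/N}+o(1).$$
Let $m$ be the mean duration of the selected rule. Since $|\tau_T/T-\iota/N|\le t_0/T$, the same convergence gives
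$$\Big|\frac{\mathbf E_\theta\tau_T}T-\mathbf E_\theta\frac{m(u)}{D(\bar\theta)}\Big|\le\frac1N+o(1).$$

Now let $N=N_T\to\infty$ sufficiently slowly. The resulting family belongs to $\mathcal A$, and $\sup_\Theta|r_T(\theta)-\mathbf E_\theta m(u)|\to0$. We have $u=0$ on $\{\bar\theta=\theta\}$ and $m\equiv1$ on $\{\bar\theta\notin S\}$, so (10) gives the two pointwise limits. If all the rules stop by time 1, then $m\le1$, which gives the uniform bound. ∎
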